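# A Robust Fundamental Lemma for Random Experiments of Nearly Minimal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust fundamental lemma of Coulson, van Waarde and Dörfler bounds the smallest singular value of the input/state data matrix of a controllable linear system. For $n$ states and $m$ inputs, its excitation hypothesis forces an experiment of at least $(m+1)(n+1)-1$ samples, although the matrix has only $n+m$ rows. We show that $n+m$ samples suffice, up to logarithmic factors, if the input entries are independent and centered, with equal variances and bounded kurtosis. For each controllable system, such an input achieves the same bound with high probability, from all initial states at once. The expected input energy exceeds the least energy allowed by the earlier hypothesis by an arbitrarily small fixed fraction. The required length does not depend on the system matrices, and stability is not assumed. The result extends to deeper Hankel matrices and to independent white noise of any intensity. The proof uses logarithmic potential theory to construct a scalar filter that removes the initial state and spreads the information in the data over frequency. For Gaussian inputs, at least one logarithmic factor is shown to be necessary.

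## 1. Introduction

By the fundamental lemma of Willems et al. (2005), one sufficiently rich experiment on a controllable linear time-invariant (LTI) system determines all of its trajectories. The lemma is a statement about rank, whereas sensitivity to noise is governed by singular values. Coulson et al. (2022) therefore proved a robust version: a lower bound on the smallest singular value of an input Hankel matrix of depth $n+1$ gives a lower bound for the input/state data matrix. This line of work was continued by Coulson et al. (2023). Berberich et al. (2023) obtained matrix-valued bounds at any depth, and Wang et al. (2026) treated bounded disturbances by adjusting the input amplitude online.

These guarantees rest on persistency of excitation of order at least $n+1$, which takes about $mn$ samples. That cost is unavoidable for a fixed input that must work for every controllable system (Shakouri et al., 2025; see also Peregudin and Dinh, 2026). The online design of van Waarde (2021) needs only $n+m$ samples, but it guarantees only rank.

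Random inputs have been studied in statistical system identification (Simchowitz et al., 2018; Sarkar and Rakhlin, 2019; Ziemann, 2022). The lower bounds there involve Gramians, which can be larger than the bound considered here, but the required length depends on the system. For example, the length in Ziemann (2022, Corollary 4.1) is the product of the dimension, a block length no smaller than the controllability index, and a logarithm involving the powers of the state matrix. It can be quadratic in $n$, and it gives no guarantee for exponentially unstable systems.

This paper proves that, for each controllable system, the conclusion of the robust fundamental lemma holds with probability at least $1-\varepsilon$ for a random binary or Gaussian input of length
$$
T=O\Big((n+m)\,\Lambda(m)\log\frac{n+m}{\varepsilon}\Big),\qquad \Lambda(m):=\log^2(2m)\,\log\log(4m).
$$
The implied constant does not depend on the system, and the input energy is essentially unchanged. When $m$ and $n$ are comparable, the length drops from quadratic to nearly linear.

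As in Green and Moore (1986) and Berberich et al. (2023), we filter the data to eliminate the state. The new step is the choice of filter. We replace the characteristic polynomial by a multiple of it under which no frequency carries much more than its share of the information.

Section 2 recalls the known result and poses the problem, and Section 3 solves it. Section 4 examines sharpness on an example, and Section 5 concludes.

*Notation:* For a sequence $u$, the vector $u_{[i,j]}$ stacks $u(i),\dots,u(j)$. The Hankel matrix $\mathcal H_k(u_{[0,T-1]})$ has columns $u_{[t,t+k-1]}$, $0\le t\le T-k$. We put $\sigma_{\min}(M):=\lambda_{\min}(MM^*)^{1/2}$ and write $\succeq$ for the semidefinite order. The unit circle is $\mathbb T$, and $\nu$ is arc length on $\mathbb T$ normalized to total mass one. We write $\log^+:=\max(\log,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

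## 2. Problem Statement

Let $n,m\ge1$ and $N:=n+m$. We study the system
$$
x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m, \tag{1}
$$
with $(A,B)$ controllable, and its data matrix
$$
D:=\begin{bmatrix}x(0)&\cdots&x(T-1)\\ u(0)&\cdots&u(T-1)\end{bmatrix}\in\mathbb R^{N\times T}.
$$
The columns of $D$ are denoted by $y(t):=(x(t),u(t))$. The following definition, assumption and theorem are due to Coulson et al. (2022).

**Definition 2.1.** For $\alpha>0$, an input is *$\alpha$-persistently exciting of order $k$* if $\sigma_{\min}(\mathcal H_k(u_{[0,T-1]}))\ge\alpha$.

For $z\in\mathbb R^N$, let $\Theta_z$ be the matrix that maps $(x(0),u_{[0,n]})$ to $(z^\top y(0),\dots,z^\top y(n))$ along trajectories of (1).

**Assumption 2.1.** A number $\rho>0$ is given such that $\sigma_{\min}(\Theta_z)\ge\rho$ whenever $\|z\|=1$.

Every controllable pair admits such a $\rho$.

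**Theorem 2.1** (Coulson et al., 2022, Theorem 3.1). *Under Assumption 2.1, every input that is $\delta\sqrt{n+1}/\rho$-persistently exciting of order $n+1$ gives $\sigma_{\min}(D)\ge\delta$.*

The hypothesis has two costs. Counting the columns of $\mathcal H_{n+1}(u_{[0,T-1]})$, and bounding the norms of its first $m$ rows from below, gives
$$
T\ge(m+1)(n+1)-1,\qquad \sum_{t=0}^{T-1}\|u(t)\|^2\ge\frac{m(n+1)\delta^2}{\rho^2}. \tag{2}
$$
The first cost can far exceed what a given system needs.

**Example 2.1.** Let $m=n$, $A=0$ and $B=I$. Theorem 2.1 asks for $n^2+2n$ samples. Yet the input $0,e_1,0,e_2,\dots,0,e_n,0$, of length $2n+1$, places every standard basis vector of $\mathbb R^{2n}$ among the columns of $D$. Hence $\sigma_{\min}(D)\ge1$ from every initial state. •

This input was tailored to the system. An input that gives full row rank for all controllable systems and all initial states must be persistently exciting of order $n+1$ (Shakouri et al., 2025). A shorter open-loop design for arbitrary systems must therefore be randomized.

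**Problem 2.1.** Given $n,m,\rho,\delta$ and $\varepsilon\in(0,1)$, design a random input with length close to $n+m$ and energy close to the bound in (2). For each system satisfying Assumption 2.1, the event that $\sigma_{\min}(D)\ge\delta$ for all $x(0)$ should have probability at least $1-\varepsilon$.

## 3. Main Result

We first introduce a measure of controllability and a weaker notion of excitation. Define
$$
d(\zeta):=\frac{\det(\zeta I-A)}{\max_{\zeta'\in\mathbb T}|\det(\zeta' I-A)|},\qquad
G(\zeta):=\begin{bmatrix}(\zeta I-A)^{-1}B\\ I_m\end{bmatrix}.
$$
A *filter* is a nonzero real polynomial $f$ that is divisible by $d$ and satisfies $|f|\le1$ on $\mathbb T$. If $f$ has degree $K$, then $F:=fG=\sum_{j=0}^KF_j\zeta^j$ is a polynomial matrix. Put
$$
\mathbf F:=\begin{bmatrix}F_0&\cdots&F_K\end{bmatrix},\qquad
Q_f:=\mathbf F\mathbf F^\top=\int_{\mathbb T}|f|^2GG^*\,\mathrm d\nu,\qquad Q:=Q_d .
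$$
By controllability, $z^\top G\equiv0$ implies $z=0$. Hence $Q_f\succ0$.

**Definition 3.1.** An input is *$\alpha$-exciting through the filter $f$* if the matrix $Y:=\mathbf F\,\mathcal H_{K+1}(u_{[0,T-1]})$ satisfies $YY^\top\succeq\alpha^2Q_f$.

This condition involves only $N$ combinations of the rows of the Hankel matrix. The next lemma adapts the argument of Green and Moore (1986) and Berberich et al. (2023) to general filters.

**Lemma 3.1.**

*(i) If the input is $\alpha$-exciting through $f$, then $DD^\top\succeq\alpha^2Q_f$ for every $x(0)$.*

*(ii) Under Assumption 2.1, $Q\succeq\frac{\rho^2}{n+1}I$.*

**Proof.** Write $f=\sum_jf_j\zeta^j$ and express $y(t+j)$ in terms of $x(t)$ and the inputs. Since $f(A)=0$, the state drops out of $\sum_jf_jy(t+j)$. The expansion of $G$ at infinity shows that the coefficient of $u(t+i)$ is $F_i$. Thus
$$
\sum_{j=0}^Kf_j\,y(t+j)=\mathbf F\,u_{[t,t+K]}. \tag{3}
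$$
Convolution with the coefficients of $f$ is a contraction on $\ell^2$, because $|f|\le1$ on $\mathbb T$. Hence $\|Y^\top z\|\le\|D^\top z\|$ for all $z$, which proves (i).

For (ii), take $f=d$, with coefficient vector $\mathbf d\in\mathbb R^{n+1}$. By (3), $\mathbf d^\top\Theta_z=[\,0\ \ z^\top\mathbf F\,]$. So $z^\top Qz\ge\rho^2\|\mathbf d\|^2$ for unit $z$. Finally, $1=\max_{\mathbb T}|d|^2\le(n+1)\|\mathbf d\|^2$. ∎

An input that is $\alpha$-persistently exciting of order $n+1$ is $\alpha$-exciting through $d$. Theorem 2.1 is therefore contained in the case $f=d$. We next determine when a random input is exciting through a given filter.

**Definition 3.2.** A random sequence is *$\kappa$-white* if all its scalar entries are independent, with mean zero, variance one and fourth moment at most $\kappa$. The *peak leverage* of a filter $f$ is
$$
\tau(f):=\max_{\zeta\in\mathbb T}\operatorname{tr}\big(F(\zeta)^*Q_f^{-1}F(\zeta)\big).
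$$

Necessarily $\kappa\ge1$. Random signs have $\kappa=1$, and Gaussian entries have $\kappa=3$. The trace above has mean $N$ on $\mathbb T$, so $\tau(f)\ge N$.

**Lemma 3.2.** *Let $f$ be a filter of degree $K$, let $u$ be $\kappa$-white, and let $\vartheta\in(0,1)$. Let $b\ge1$ be an integer with $q:=\lfloor T/(b+K)\rfloor\ge1$. Then $u$ is $\sqrt{(1-\vartheta)qb}$-exciting through $f$ with probability at least*
$$
1-N\exp\Big(-\frac{\vartheta^2qb}{2b+4\kappa\tau(f)}\Big).
$$

**Proof.** Write $\tau=\tau(f)$. For $0\le l<q$, let $Y_l$ consist of the $b$ consecutive columns of $Q_f^{-1/2}Y$ starting at time $l(b+K)$. These blocks depend on disjoint sets of inputs, so the matrices $X_l:=Y_lY_l^\top$ are independent.

Fix $l$ and write $Y_l=\sum_iv_iM_i$, where the $v_i$ are scalar input entries and the $M_i$ are deterministic. Then $\sum_iM_iM_i^\top=\mathbb EX_l=bI$. For $a\in\mathbb R^b$, Parseval's identity gives
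$$
\mathbb E\|Y_la\|^2=\int_{\mathbb T}\Big|\sum_{t=0}^{b-1}a_t\zeta^t\Big|^2\operatorname{tr}(F^*Q_f^{-1}F)\,\mathrm d\nu\le\tau\|a\|^2 .
$$
This says that $\sum_iM_i^\top M_i\preceq\tau I$. With $Z_{ij}:=M_iM_j^\top=Z_{ji}^\top$, we have
$$
X_l-bI=\sum_{i<j}v_iv_j(Z_{ij}+Z_{ij}^\top)+\sum_i(v_i^2-1)Z_{ii}.
$$
The scalar coefficients are centered and uncorrelated. Since $(Z+Z^\top)^2\preceq2(ZZ^\top+Z^\top Z)$, it follows that
$$
\mathbb E(X_l-bI)^2\preceq2\kappa\sum_{i,j}Z_{ij}Z_{ij}^\top
=2\kappa\sum_iM_i\Big(\sum_jM_j^\top M_j\Big)M_i^\top\preceq2\kappa\tau b\,I .
$$
Hence $\mathbb EX_l^2\preceq\omega I$ with $\omega:=b^2+2\kappa\tau b$. As $X_l\succeq0$, for $s>0$ we get
$$
\mathbb Ee^{-sX_l}\preceq(1-sb+s^2\omega/2)I\preceq e^{-sb+s^2\omega/2}I .
$$
For independent symmetric random matrices $S_l$ and $s>0$, Tropp (2012, Theorem 3.6) states that
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_lS_l\Big)\ge t\Big)\le e^{-st}\operatorname{tr}\exp\Big(\sum_l\log\mathbb Ee^{sS_l}\Big).
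$$
Take $S_l=-X_l$, $t=-(1-\vartheta)qb$ and $s=\vartheta b/\omega$. Then $\sum_lX_l\succeq(1-\vartheta)qb\,I$, except with probability at most $N\exp(-\vartheta^2qb^2/(2\omega))$. The claim follows from $Q_f^{-1/2}YY^\top Q_f^{-1/2}\succeq\sum_lX_l$. ∎

We thus need a filter with $\tau(f)$ close to $N$ and with $Q_f$ essentially no smaller than $Q$. The choice $f=d$ does not achieve this. For $A=B=I_n$, the state rows of $dG$ are $2^{-n}(\zeta-1)^{n-1}I_n$, and evaluation at $\zeta=-1$ gives
$$
\tau(d)\ge n\,4^{n-1}\Big/\binom{2n-2}{n-1}\ge n\sqrt{\pi(n-1)}.
$$
The peak of $|d|$ is too narrow. We will widen it using weighted equilibrium measures.

Put $\ell:=\log|d|^2$ and $g(\zeta):=\log^+|\zeta|^2$. For $r\ge0$, let $\mathcal L(r)$ be the set of subharmonic functions $h\not\equiv-\infty$ on $\mathbb C$ with $h\le rg+O(1)$ at infinity. We normalize the Riesz measure $\mu[h]$ so that $\log|\zeta-a|^2$ has unit mass at $a$. If $h(a)$ is finite, Jensen's formula reads
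$$
\frac1{2\pi}\int_0^{2\pi}h(a+re^{\mathrm it})\,\mathrm dt-h(a)=2\int\log^+\frac r{|\zeta-a|}\,\mathrm d\mu[h](\zeta). \tag{4}
$$
The following properties are essentially classical.

**Lemma 3.3.** *For each real $s>n$ there are a positive measure $\mu_s$ of mass $s-n$, with support $S_s\subset\mathbb T$, and a function*
$$
h_s(\zeta)=\mathrm{const}+\int\log|\zeta-\zeta'|^2\,\mathrm d\mu_s(\zeta')
$$
*with the following properties, where $V_s:=\ell+h_s$.*

*(i) $V_s\le0$ on $\mathbb T$, $V_s=0$ on $S_s$, and $h_s(\bar\zeta)=h_s(\zeta)$.*

*(ii) $\mu_s\le18s\,\nu$, and $h_s$ is continuous.*

*(iii) If $h\in\mathcal L(s-n)$ and $\ell+h\le0$ on $\mathbb T$, then $h\le h_s$ on $\mathbb C$. In particular, $\ell\le V_{s'}\le V_s$ for $n<s'\le s$.*

**Proof.** We use the following case of Saff and Totik (1997, Theorem I.1.3). Let $e^{-\phi}$ be a continuous, nonnegative, not identically zero function on $\mathbb T$, and put $U^\omega(\zeta):=-\int\log|\zeta-\zeta'|\,\mathrm d\omega(\zeta')$. Then a unique probability measure $\omega$ on $\mathbb T$ minimizes $\int(U^\omega+2\phi)\,\mathrm d\omega$. For some constant $c_0$, it satisfies $U^\omega+\phi\le c_0$ on its support, and $U^\omega+\phi\ge c_0$ on $\mathbb T$ outside a set of capacity zero.

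Take $\phi=-\ell/(2(s-n))$, $\mu_s=(s-n)\omega$ and $h_s=2(s-n)(c_0-U^\omega)$. Then $V_s\ge0$ on $S_s$, and $V_s\le0$ almost everywhere on $\mathbb T$. Conjugation symmetry follows from uniqueness, since $d$ is real.

The function $V_s$ is subharmonic, and $V_s-s\log|\zeta|^2$ is bounded near infinity. Comparison with Poisson integrals inside and outside the unit disc gives $V_s\le sg$ off $\mathbb T$. So the mean of $V_s$ over a circle of radius $r$ centered at $a\in\mathbb T$ is at most $2sr$. The submean inequality with $r\to0$ gives $V_s(a)\le0$, proving (i).

For $a\in S_s$, the same bound on the mean and (4) give $\mu_s(\{|\zeta-a|\le r/e\})\le sr$. Every arc of length $t$ therefore has mass at most $est$. Hence $\mu_s\le2\pi es\,\nu\le18s\,\nu$. A bounded density has a continuous potential, so (ii) holds.

In (iii), we have $h\le-\ell=h_s$ on $S_s$. The difference $h-h_s$ is upper semicontinuous, subharmonic off $S_s$, and bounded above near infinity. It extends subharmonically to infinity, and the maximum principle gives $h\le h_s$. The last assertion follows by taking $h=0$ and $h=h_{s'}$. ∎

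The next lemma shows that a function with slightly smaller growth stays near its maximum on a sizable part of $S_s$.

**Lemma 3.4.** *Let $\eta\in(0,1)$ and $\gamma,s>0$ satisfy $(1-\eta)s\ge n$ and $\eta\gamma s\ge1$. Let $h\in\mathcal L\big(\gamma((1-\eta)s-n)\big)$, and let $\Psi:=\gamma\ell+h$ have maximum $M\in\mathbb R$ on $\mathbb T$. Then the set $E:=\{\zeta\in S_s:\Psi(\zeta)\ge M-1\}$ satisfies*
$$
\nu(E)\ge\frac c{\gamma s\log(e/\eta)}.
$$

**Proof.** Subtract a constant from $h$ so that $M=0$, and put $r:=1/(\eta\gamma s)\le1$. Lemma 3.3(iii) applies to $(h+g/r)/\gamma$ and gives
$$
\Delta:=\gamma h_s-h\ge g/r\ge0\quad\text{on }\mathbb C. \tag{5}
$$
Let $a\in\mathbb T$ maximize $\Psi$. Then $\Delta(a)=\gamma V_s(a)\le0$, so $\Delta(a)=0$. On $S_s$ we have $\Delta=-\Psi$, so $E=S_s\cap\{\Delta\le1\}$.

The function $\tilde h:=\max(h,\gamma h_s-1)$ is subharmonic, and $\min(\Delta,1)=\gamma h_s-\tilde h$. The set $\{\Delta>1\}$ is open, and on it $\mu[\tilde h]=\gamma\mu_s$. Therefore $\gamma\mu_s-\mu[\tilde h]\le\gamma\mu_s|_E$. Applying (4) to $\gamma h_s$ and to $\tilde h$, and using Lemma 3.3(ii), we obtain
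$$
\frac1{2\pi}\int_0^{2\pi}\min\big(\Delta(a+re^{\mathrm it}),1\big)\,\mathrm dt\le36\gamma s\int_E\log^+\frac r{|\zeta-a|}\,\mathrm d\nu(\zeta). \tag{6}
$$
For $\zeta=a(1+re^{\mathrm it})$ with $|t|\le\pi/3$ we have $|\zeta|^2\ge1+r$, and (5) gives $\Delta(\zeta)\ge\log2$. So the left side of (6) is at least $(\log2)/3$. In particular, $\nu(E)>0$.

For $|t|\le1/2$ we have $|ae^{2\pi\mathrm it}-a|\ge4|t|$. By rearrangement, the integral on the right of (6) is at most
$$
2\int_0^{\nu(E)/2}\log\Big(1+\frac r{4t}\Big)\mathrm dt\le\nu(E)\Big(1+\log\Big(1+\frac r{\nu(E)}\Big)\Big).
$$
With $\xi:=\gamma s\,\nu(E)$, we conclude that
$$
\frac{\log2}{108}\le\xi\Big(1+\log\Big(1+\frac1{\eta\xi}\Big)\Big)\le\xi\log\frac e\eta+\sqrt\xi .
$$
This forces $\xi\ge c/\log(e/\eta)$. ∎

We can now build the filter. The structural fact behind the construction is that all minors of a transfer matrix, whatever their size, have the common denominator $d$. We use one level $s$ for each dyadic range of sizes.

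**Lemma 3.5.** *For each $\vartheta\in(0,1)$ there is a filter $f$ of degree $K\le C\vartheta^{-2}N$ such that*
$$
Q_f\succeq(1-\vartheta)Q,\qquad\tau(f)\le C\vartheta^{-2}N\Lambda(m).
$$

**Proof.** Put $J:=\lceil\log_2(2m)\rceil$ and $\eta:=1/(4J)$. For $0\le j\le J$ let $s_j:=2N(1-\eta)^{2j}$, so that $N\le s_j\le2N$. Let $a_j:=2^{-j-1}$ for $j<J$ and $a_J:=2^{-J}$, so that $\sum_{i\ge j}a_i=2^{-j}$. Define
$$
H:=\sum_{j=0}^Ja_jh_{s_j},\qquad W:=|d|^2e^{H}=\exp\Big(\sum_{j=0}^Ja_jV_{s_j}\Big).
$$
By Lemma 3.3, $|d|^2\le W\le1$ on $\mathbb T$.

*Step 1: an inequality of Nikolskii type.* Let $2/\eta\le k\le m$, and let $P\not\equiv0$ be a finite sum of squared moduli of complex polynomials of degree at most $n$. The function $\varphi:=W\,(P/|d|^2)^{1/k}=|d|^{2-2/k}P^{1/k}e^H$ is continuous. We claim that
$$
\max_{\mathbb T}\varphi\le\frac{CN\log(e/\eta)}{\eta k}\int_{\mathbb T}\varphi\,\mathrm d\nu. \tag{7}
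$$

Choose $j\in\{1,\dots,J\}$ with $2^j\le\eta k<2^{j+1}$, and put
$$
\gamma:=2^{-j}-\frac1k,\qquad s:=s_{j-1},\qquad h:=\frac1k\log P+\sum_{i\ge j}a_ih_{s_i}.
$$
Then $(1-\eta)2^{-j}\le\gamma\le2/(\eta k)$. The function $h$ is subharmonic. Since $s_j=(1-\eta)^2s$, its growth rate at infinity is at most
$$
\frac nk+2^{-j}(s_j-n)=2^{-j}s_j-\gamma n\le\gamma\big((1-\eta)s-n\big).
$$
Moreover, $(1-\eta)s\ge s_j>n$ and $\eta\gamma s\ge\eta2^{-j}s_j\ge N/k\ge1$. So Lemma 3.4 applies to $\Psi=\gamma\ell+h$. Let $M$ and $E$ be as in that lemma, and note that
$$
\log\varphi=\Psi+\sum_{i<j}a_iV_{s_i}.
$$
The last sum is nonpositive on $\mathbb T$. It vanishes on $S_s$, because there $0=V_s\le V_{s_i}\le0$ for $i<j$. Hence $\varphi\le e^M$ on $\mathbb T$ and $\varphi\ge e^{M-1}$ on $E$. The lower bound on $\nu(E)$, with $\gamma s\le4N/(\eta k)$, proves (7).

*Step 2: replacing $W$ by a polynomial.* We use the standard discretization of a potential by barycenters of arcs (cf. Saff and Totik, 1997, Chapter VI). The measure $\mu:=\sum_ja_j\mu_{s_j}$ satisfies $\mu\le36N\nu$ and has mass at most $2N$. For $r\ge0$ put
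$$
\chi_r(\theta):=\log(2\cosh r-2\cos\theta)=r+\log|e^{\mathrm i\theta}-e^{-r}|^2 .
$$
In the angular variable, $H=\chi_0*\mu+\mathrm{const}$ on $\mathbb T$. The function $\chi_r-\chi_0$ is nonnegative and has mean $r$. For $r:=\vartheta/(72N)$ we therefore have
$$
0\le(\chi_r-\chi_0)*\mu\le36Nr=\vartheta/2. \tag{8}
$$

Let $R\ge1/r$ be an integer, and put $\mu':=\mu+(R-\mu(\mathbb T))\nu$. The density of $\mu'$ with respect to $\nu$ lies between $R/2$ and $2R$, and $\chi_r*\mu'-\chi_r*\mu$ is constant. Divide $[0,2\pi]$ into $R$ intervals of unit $\mu'$-mass. Their lengths lie between $\pi/R$ and $4\pi/R$. Let $\theta_1,\dots,\theta_R$ be their barycenters with respect to $\mu'$.

Direct differentiation gives
$$
|\chi_r''(\theta)|\le\frac1{\cosh r-\cos\theta}\le\frac C{r^2+\operatorname{dist}(\theta,2\pi\mathbb Z)^2}.
$$
The last function varies by a bounded factor on any interval of length at most $4\pi r$. Expand $t\mapsto\chi_r(\theta-t)$ around each barycenter. The linear terms integrate to zero, so
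$$
\Big|\sum_{i=1}^R\chi_r(\theta-\theta_i)-(\chi_r*\mu')(\theta)\Big|\le\frac CR\int_{-\pi}^{\pi}\frac{\mathrm dt}{r^2+t^2}\le\frac C{Rr}. \tag{9}
$$
We can choose $R\le C\vartheta^{-2}N$ so that the right side of (9) is at most $\vartheta/4$.

Let $p(\zeta):=\prod_{i=1}^R(\zeta-e^{-r+\mathrm i\theta_i})$. By (8) and (9), the oscillation of $\log|p|^2-H$ on $\mathbb T$ is at most $\vartheta$. After rescaling $p$, we have $e^{H-\vartheta}\le|p|^2\le e^H$ on $\mathbb T$. By conjugation symmetry of $H$, the same bounds hold for the even trigonometric polynomial $(|p(\zeta)|^2+|p(\bar\zeta)|^2)/2$. By the Fejér–Riesz theorem, this equals $|\tilde p|^2$ for a real polynomial $\tilde p$ of degree at most $R$.

Put $f:=d\tilde p$. Then
$$
e^{-\vartheta}|d|^2\le e^{-\vartheta}W\le|f|^2\le W\le1\quad\text{on }\mathbb T. \tag{10}
$$
So $f$ is a filter of degree $K\le n+R$, and $Q_f\succeq(1-\vartheta)Q$.

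*Step 3: the peak leverage.* Put $\Pi(\zeta):=Q_f^{-1/2}F(\zeta)F(\zeta)^*Q_f^{-1/2}$. This matrix has rank at most $m$, and $\int\Pi\,\mathrm d\nu=I$. Fix $\zeta_0\in\mathbb T$, and let $\beta_1\ge\dots\ge\beta_m$ be the $m$ largest eigenvalues of $\Pi(\zeta_0)$. The Cauchy–Schwarz inequality gives $F(\zeta_0)F(\zeta_0)^*\preceq(K+1)Q_f$. Hence $\beta_k\le K+1$ for every $k$.

Now let $2/\eta\le k\le m$ with $\beta_k>0$. Choose $U\in\mathbb C^{k\times N}$ with $UU^*=I$ and $U\Pi(\zeta_0)U^*=\operatorname{diag}(\beta_1,\dots,\beta_k)$. Put $\psi:=\det(U\Pi U^*)^{1/k}$. By the choice of $U$ and the arithmetic–geometric mean inequality,
$$
\psi(\zeta_0)\ge\beta_k,\qquad\int\psi\,\mathrm d\nu\le\frac1k\int\operatorname{tr}(U\Pi U^*)\,\mathrm d\nu=1. \tag{11}
$$

Write $UQ_f^{-1/2}G=\Gamma(\zeta I-A)^{-1}B+\Phi$ with constant matrices $\Gamma$ and $\Phi$. For any set $\mathcal I$ of $k$ columns, the Schur complement formula gives
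$$
\det(\zeta I-A)\,\det\big(\Gamma(\zeta I-A)^{-1}B_{\mathcal I}+\Phi_{\mathcal I}\big)=\det\begin{bmatrix}\zeta I-A&B_{\mathcal I}\\-\Gamma&\Phi_{\mathcal I}\end{bmatrix}.
$$
The right side is a polynomial of degree at most $n$. By the Cauchy–Binet formula, $\psi=|f|^2(P/|d|^2)^{1/k}$ off the zeros of $d$, with $P$ as in Step 1. By (10) and continuity, $e^{-1}\varphi\le\psi\le\varphi$ on $\mathbb T$. Then (7) and (11) give
$$
\beta_k\le\frac{CN\log(e/\eta)}{\eta k}.
$$
Use the bound $K+1$ for $k<2/\eta=8J$, and the last bound for the remaining $k$. This yields
$$
\operatorname{tr}\Pi(\zeta_0)\le8J(K+1)+CNJ\log(4eJ)\,(1+\log m)\le C\vartheta^{-2}N\Lambda(m).
$$
Since $\zeta_0$ was arbitrary, the proof is complete. ∎

Combining the lemmas gives the main theorem.

**Theorem 3.1.** *For each $\vartheta\in(0,1)$ there is a constant $C_\vartheta$, depending only on $\vartheta$, with the following property. Let $(A,B)$ be controllable, let $\varepsilon\in(0,1)$, and let $u_{[0,T-1]}$ be $\kappa$-white with*
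$$
T\ge T_*(n,m):=C_\vartheta\,\kappa\,(n+m)\,\Lambda(m)\log\frac{n+m}\varepsilon. \tag{12}
$$
*Then, with probability at least $1-\varepsilon$,*
$$
DD^\top\succeq(1-\vartheta)\,T\,Q\qquad\text{for all }x(0)\in\mathbb R^n. \tag{13}
$$
*On this event, Assumption 2.1 implies $\sigma_{\min}(D)\ge\rho\sqrt{(1-\vartheta)T/(n+1)}$.*

**Proof.** Put $\vartheta':=\vartheta/4$. Take the filter $f$ of Lemma 3.5 with parameter $\vartheta'$, and let $b:=\lceil K/\vartheta'\rceil$. Both $b+K$ and $2b+4\kappa\tau(f)$ are at most $C\vartheta^{-3}\kappa N\Lambda(m)$.

If $C_\vartheta$ is large enough, then (12) implies $b+K\le\vartheta'T$. For $q=\lfloor T/(b+K)\rfloor$ this gives
$$
qb\ge(T-b-K)\frac b{b+K}\ge(1-\vartheta')^2T .
$$
After increasing $C_\vartheta$ if necessary, the failure probability in Lemma 3.2, with parameter $\vartheta'$, is at most $\varepsilon$. The event in that lemma does not involve $x(0)$. On it, Lemma 3.1(i) gives
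$$
DD^\top\succeq(1-\vartheta')^3\,TQ_f\succeq(1-\vartheta')^4\,TQ\succeq(1-\vartheta)\,TQ
$$
for every $x(0)$. The last assertion follows from Lemma 3.1(ii). ∎

The filter depends on $A$, but it appears only in the proof. The experimenter does not need to know it. The following corollary solves Problem 2.1 when $p=0$, and it also allows noise in the experiment.

**Corollary 3.1.** *Let $(A,B)$ be controllable and satisfy Assumption 2.1, and let $\delta>0$ and $\vartheta,\varepsilon\in(0,1)$. Consider*
$$
x(t+1)=Ax(t)+Bu(t)+B_ww(t),\qquad\tilde x(t)=x(t)+C_ww(t),
$$
*with $p\ge0$ and arbitrary $B_w,C_w\in\mathbb R^{n\times p}$. Let $T\ge T_*(n,m+p)$, and apply the input*
$$
u=a\,v,\qquad a:=\frac\delta\rho\sqrt{\frac{n+1}{(1-\vartheta)T}},
$$
*where the joint sequence $(v,w)$ is $\kappa$-white. Then, with probability at least $1-\varepsilon$, the matrix $\tilde D$ with columns $(\tilde x(t),u(t))$ satisfies $\sigma_{\min}(\tilde D)\ge\delta$ for all $x(0)$.*

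**Proof.** Apply Theorem 3.1 to the controllable pair $(A,[\,aB\ \ B_w\,])$ with input $(v,w)$. The polynomial $d$ is unchanged. The signal $(\tilde x,u)$ is a fixed linear image of $(x,v,w)$, and its transfer matrix has the form $[\,aG\ \ G_w\,]$. Hence
$$
\tilde D\tilde D^\top\succeq(1-\vartheta)T\int|d|^2\big(a^2GG^*+G_wG_w^*\big)\,\mathrm d\nu\succeq(1-\vartheta)Ta^2Q\succeq\delta^2I .\qquad∎
$$

The input energy is $mTa^2=m(n+1)\delta^2/((1-\vartheta)\rho^2)$. This is exact for random signs and holds in expectation in general. The second cost in (2) thus grows only by the factor $1/(1-\vartheta)$, while the first is replaced by $T_*$. We have not optimized $C_\vartheta$, so the saving is asymptotic. Without noise, it occurs once $\min(n,m)$ exceeds a constant multiple of $C_\vartheta\kappa\Lambda(m)\log(N/\varepsilon)$.

The directional bounds known for persistently exciting inputs also survive in these short experiments. For the characteristic polynomial and excitation level $\alpha$, the bound of Berberich et al. (2023, Theorem III.2 with $L=1$) is $\alpha^2Q/((n+1)\|\mathbf d\|^2)$, which is at most $\alpha^2Q$. So (13) is at least $1-\vartheta$ times that bound with $\alpha^2=T$, the highest level possible at energy $mT$.

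Since (13) is uniform in the initial state, it extends to deeper Hankel matrices.

**Corollary 3.2.** *Let $(A,B)$ be controllable, let $L\ge1$ and $\vartheta,\varepsilon\in(0,1)$, and let $u$ be $\kappa$-white with $T-L+1\ge T_*(n+m(L-1),m)$. Then, with probability at least $1-\varepsilon$, the matrix*
$$
D_L:=\begin{bmatrix}\mathcal H_1(x_{[0,T-L]})\\ \mathcal H_L(u_{[0,T-1]})\end{bmatrix}
$$
*generated by (1) satisfies, for all $x(0)$,*
$$
D_LD_L^\top\succeq(1-\vartheta)(T-L+1)\int_{\mathbb T}|d|^2G_LG_L^*\,\mathrm d\nu\succ0 .
$$
*Here $G_L(\zeta)$ stacks $(\zeta I-A)^{-1}B,\ I_m,\ \zeta I_m,\dots,\zeta^{L-1}I_m$.*

**Proof.** Regard $(x(t),u(t),\dots,u(t+L-2))$ as the state and $u(t+L-1)$ as the input. The normalized characteristic polynomial of this system is $\zeta^{m(L-1)}d$, and its matrix $G$ is $\zeta^{1-L}G_L$. Since $(A,B)$ is controllable, $z^\top G_L\equiv0$ implies $z=0$. So the new system is controllable and the integral is positive definite. Theorem 3.1 now applies. It holds for all initial states at once, so the dependence of the new initial state on the first inputs causes no difficulty. ∎

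At depth $L$, therefore, $n+mL$ samples suffice up to logarithmic factors, compared with $(m+1)(n+L)-1$ for persistency of excitation.

## 4. Analytical Example

No input gives $\sigma_{\min}(D)>0$ with fewer than $n+m$ samples, so (12) is optimal up to its logarithmic factors. A delay line shows that neither the constant in (13) nor the presence of a logarithm is an artifact of the proof.

Let $v$ be the first of the $m$ inputs, and consider
$$
x_i(t+1)=x_{i+1}(t)\quad(i<n),\qquad x_n(t+1)=v(t). \tag{14}
$$
Here $d=\zeta^n$ and $Q=I$. For random signs, the input rows of $D$ have squared norm exactly $T$. Hence the factor $1-\vartheta$ in (13) cannot be replaced by a number larger than one.

**Proposition 4.1.** *There are absolute constants $c_1>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $T\le c_1n\log n$, and let (14) be driven by independent standard Gaussian inputs. Then, with probability at least $0.9$, there is an initial state for which $\lambda_{\min}(DD^\top)\le T/2$.*

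**Proof.** We may assume $T\ge n+1$, since otherwise $DD^\top$ is singular. Extend $v$ with period $T$ and choose $x(0)=v_{[T-n,T-1]}$. Then $(x(t),v(t))=v_{[t-n,t]}$ for all $t$.

Let $\hat v_j$, indexed modulo $T$, be the unitary discrete Fourier transform of $v$. Given an integer $j_0$, combine the first $n+1$ rows of $D$ with the coefficients $e^{-2\pi\mathrm ij_0l/T}/\sqrt{n+1}$, $0\le l\le n$. Parseval's identity gives
$$
\frac{\lambda_{\min}(DD^\top)}T\le\sum_{j\bmod T}\omega_{j-j_0}|\hat v_j|^2,\qquad
\omega_j:=\frac{\big|\sum_{l=0}^ne^{2\pi\mathrm ijl/T}\big|^2}{(n+1)T}. \tag{15}
$$
The weights $\omega_j$ sum to one, and $\omega_j\le T/(4(n+1)j^2)$ for $0<|j|\le T/2$. With $R:=\lceil100T/(n+1)\rceil$, the weights with $|j|>R$ sum to at most $1/200$.

The variables $|\hat v_j|^2=|\hat v_{-j}|^2$, $0\le j\le T/2$, are independent with mean one. They are exponentially distributed for $0<j<T/2$. For large $n$, this range contains at least $n/500$ disjoint groups of $2R+1$ consecutive indices. Call a group *weak* if $|\hat v_j|^2\le1/4$ throughout it. Each group is weak with probability $p_0=(1-e^{-1/4})^{2R+1}$, and $n^{-1/2}\le p_0\le1/2$ if $c_1$ is small enough. So a weak group exists with probability at least $1-e^{-\sqrt n/500}$.

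Condition on the position of the first weak group, and let $j_0$ be its center. That group contributes at most $1/4$ to the sum in (15). Every $|\hat v_j|^2$ has conditional mean at most $1/(1-p_0)\le2$, so the remaining terms have total conditional mean at most $1/100$. By Markov's inequality, their sum is at most $1/4$ with conditional probability at least $0.96$. Taking $n_0$ large completes the proof. ∎

Fix $\vartheta,\varepsilon<1/2$. For Gaussian inputs and $m\le n$, the length (12) is then optimal up to a constant multiple of $\Lambda(m)$. For bounded $m$ it has the exact order $n\log n$.

## 5. Conclusion

For each controllable system, a white random input of length $n+m$, up to logarithmic factors, delivers the singular value bound of the robust fundamental lemma with high probability and at essentially the same energy. The guarantee is uniform in the initial state and needs no stability assumption. It extends to deeper Hankel matrices and to independent white noise. The key is a multiple of the characteristic polynomial whose peak leverage is nearly minimal. We leave open whether the factor $\Lambda(m)$ can be removed, and whether a randomized design with dependent entries can avoid logarithmic factors altogether.
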